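\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{kesten}{Condition K}

\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Bop}{\mathsf{B}}
\newcommand{\Lop}{\mathsf{L}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\begin{document}
\title{Optimal density estimation for RWRE in every regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation, in supremum norm, of the density of an i.i.d.\ environment on $\Z$ from one trajectory of the random walk, observed until it hits the site $n$. We determine the local minimax rate at every $\beta$-H\"older density for which this hitting time is finite, with no moment or tail condition. The rate is given by one equation involving Kesten's series. It is $(\log n/n)^{\beta/(2\beta+1)}$ for recurrent walks and $(\log n/n)^{\beta/(2\beta+2\kappa+1)}$ under Kesten's condition. When no site has a drift to the left it is logarithmic, and every power of $1/\log n$ between $\beta$ and $3\beta/2$ occurs. A single data-driven estimator attains all these rates, with a non-asymptotic risk bound whose constant is uniform over the H\"older ball.
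\end{abstract}
\maketitle

\section{Introduction}

A random walk in random environment (RWRE) on $\Z$ is a basic model of transport in a disordered medium. Each site $y$ receives a probability $\omega_y$ of jumping to the right, the $\omega_y$ being independent with common law $\nu$, and the walk then moves in this frozen environment. We want to estimate the density $f$ of $\nu$ when the environment is hidden and one path is observed up to its first visit to $n$.

Inference for this model begins with the moment estimators of Adelman and Enriquez \cite{AE}. Parametric maximum likelihood was studied in \cite{CFLLM,FLM,CFLL}, and Diel and Lerasle \cite{DL} estimated the distribution function of $\nu$. The closest work is that of Havet, Lerasle and Moulines \cite{HLM}. They estimate a $\beta$-H\"older density, $\beta\le2$, through its beta-moments, when the walk is recurrent or satisfies Kesten's condition with exponent $\kappa$. They give no lower bound, and they ask whether one estimator can reach the rate of direct observations in the recurrent regime while keeping their rates in the transient one.

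The problem is related to binomial mixtures, since the first $m$ jumps from $y$ are $m$ tosses of a coin with bias $\omega_y$. For independent observations with prescribed numbers of tosses, Wasserstein rates are given in \cite{TKV,VKVK} and kernel density estimators are studied in \cite{LBK}. Lee and Kennedy \cite{LK} recently found the minimax rate for the mixing density at an interior point. They use the spectrum of the Bernstein--Durrmeyer operator, an effective sample size for each polynomial degree, and perturbations of the uniform density by blocks of polynomials of high degree. These three ideas also appear below. For a RWRE, however, the numbers of tosses are random and dependent, and their law is governed by the unknown $f$. We also need bounds that hold up to the endpoints of $[0,1]$, and lower bounds around densities that may vanish on most of the interval.

We prove three results. The first is an upper bound. To every $f$ we attach a resolution $\tau_n(f)$, defined in \eqref{eq:tau}, and we construct an estimator whose expected uniform error is at most $C\tau_n(f)^{-\beta}$. The estimator needs only an upper bound on $\beta$, which may be arbitrarily large. The constant $C$ is the same over the whole H\"older ball. Apart from smoothness, the only assumption is that the walk reaches $n$.

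The second result is a matching lower bound in a shrinking neighbourhood of each density. Thus $\tau_n(f)^{-\beta}$ is the local minimax rate at $f$, logarithmic factors included.

The third result evaluates this rate. The table compares it with the bounds of \cite{HLM}. Here $\underline\omega$ is the smallest point of the support of $\nu$, and $\kappa$ is defined in Theorem~\ref{thm:rates}.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Environment & \cite{HLM}, $\beta\le2$ & Optimal rate, $\beta>0$\\
\hline
recurrent & $(\log^2n/n)^{\frac{\beta}{2\beta+4}}$ & $(\log n/n)^{\frac{\beta}{2\beta+1}}$\\
Kesten's condition & $(\log n/n)^{\frac{\beta}{2\beta+4\kappa+4}}$ & $(\log n/n)^{\frac{\beta}{2\beta+2\kappa+1}}$\\
other transient, $\underline\omega<1/2$ & not covered & $n^{-\frac{\beta}{2\beta+2\kappa+1}+o(1)}$\\
$\underline\omega=1/2$, polynomial edge & not covered & $(\log\log n/\log^3n)^{\beta/2}$\\
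$\underline\omega>1/2$ & not covered & $(\log n)^{-\beta}$\\
\hline
\end{tabular}
\end{center}
The first line is the rate for a directly observed sample of size $n$, so the question of \cite{HLM} has a positive answer. Our results concern rates, and we do not optimize constants.

Section~\ref{sec:setting} describes the model and defines $\tau_n(f)$. The estimators are built in Section~\ref{sec:construction}. The upper and lower bounds are stated in Section~\ref{sec:main} and made explicit in Section~\ref{sec:regime}. Section~\ref{sec:proof} contains the proofs.

\section{Random walks in random environment (RWRE)}\label{sec:setting}

Let $(\omega_y)_{y\in\Z}$ be i.i.d.\ with law $\nu$ and density $f$ on $[0,1]$. Given $\omega$, let $(\xi_{y,i})_{y\in\Z,i\ge1}$ be independent, with $\xi_{y,i}$ Bernoulli of parameter $\omega_y$. We call $(\xi_{y,i})_{i\ge1}$ the \emph{stack} at $y$. The walk $(X_t)_{t\ge0}$ starts at $0$, and its $i$-th departure from $y$ is to $y+1$ if $\xi_{y,i}=1$ and to $y-1$ otherwise. We write $\Pbf^f$ and $\Ebf^f$ for the joint (annealed) law and its expectation. Under $\Pbf^f$ the stacks are i.i.d. Put
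\[
T_y=\inf\{t\ge0:X_t=y\},\qquad \rho_y=\frac{1-\omega_y}{\omega_y},\qquad \gamma(f)=-\Ebf^f[\log\rho_0].
\]
The observation is $(X_0,\dots,X_{T_n})$. By Solomon's theorem \cite{Sol}, the walk is recurrent if $\gamma(f)=0$, tends to $+\infty$ if $\gamma(f)>0$, and tends to $-\infty$ if $\gamma(f)<0$. Hence all the $T_n$, $n\ge1$, are almost surely finite exactly when $\gamma(f)\ge0$.

For $\beta,L>0$ and $\bar m=\lceil\beta\rceil-1$, let $\Fc(\beta,L)$ be the set of $\bar m$ times differentiable probability densities $f$ on $[0,1]$ such that $\gamma(f)\ge0$ and
\[
|f^{(\bar m)}(x)-f^{(\bar m)}(x')|\le L|x-x'|^{\beta-\bar m}\qquad(x,x'\in[0,1]).
\]
Such densities are bounded, so $\gamma(f)$ is well defined.

Kesten's series and its partial sums are
\[
W=\sum_{j\ge0}\rho_1\cdots\rho_j\in[1,\infty],\qquad W_k=\sum_{j=0}^{k-1}\rho_1\cdots\rho_j .
\]
For $t\ge0$, set
\[
\Lambda_f(t)=\Ebf^f\big[e^{-t/\sqrt W}\big].
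\]
This function is continuous and non-increasing, and $e^{-t}\le\Lambda_f(t)\le1$. For $n\ge2$, the \emph{resolution} $\tau_n(f)$ is the unique solution $t>0$ of
\begin{equation}\label{eq:tau}
n\,\Lambda_f(t)=t^{2\beta+1}\log n .
\end{equation}
For $n$ larger than a constant depending only on $\beta$, the bounds on $\Lambda_f$ give
\begin{equation}\label{eq:taurange}
\tfrac12\log n\le\tau_n(f)\le(n/\log n)^{1/(2\beta+1)},\qquad \Lambda_f(\tau_n(f))\ge1/n .
\end{equation}
By monotonicity we also have, for $a,t>0$,
\begin{equation}\label{eq:compare}
n\Lambda_f(t)\ge a\,t^{2\beta+1}\log n\quad\Longrightarrow\quad\tau_n(f)\ge(a\wedge1)\,t .
\end{equation}

In the transient case, \cite{DL,HLM} work under the following condition. We use it only to evaluate $\tau_n(f)$.
\begin{kesten}
The law of $\log\rho_0$ is non-arithmetic and, for some $\kappa>0$, $\rho_0^\kappa$ has mean one and $\rho_0^\kappa\log^+\rho_0$ is integrable.
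\end{kesten}
For any positive i.i.d.\ sequence $(\rho_j)$ satisfying Condition K, Kesten's theorem \cite{Kes,Gol} states that $w^\kappa\,\Pbf(W>w)$ has a positive finite limit as $w\to\infty$.

We next recall the branching structure of \cite{KKS}. For $k\ge1$, let $\Phi_k(m)$ be one plus the number of zeros preceding the $m$-th one in the stack at $n-k$. The maps $\Phi_k$ are i.i.d.\ and non-decreasing. Define
\[
M_1=1,\qquad M_{k+1}=\Phi_k(M_k),\qquad S_k=\sum_{i=1}^{M_k}\xi_{n-k,i}.
\]
Let $R_k$ be the number of jumps to the right from $n-k$ before $T_n$. Then $R_1=1$, and $R_{k+1}$ is the number of jumps to the left from $n-k$, plus one if $k<n$. The last departure from any visited site is to the right. Therefore, by induction,
\begin{equation}\label{eq:RM}
R_k=M_k\quad(k\le n),\qquad R_k\le M_k\quad(k>n).
\end{equation}
In particular, $(M_k,S_k)_{k\le n}$ is observed. Let $\Gc_k$ be the $\sigma$-field generated by the stacks at $n-1,\dots,n-k$. Then $M_k$ is $\Gc_{k-1}$-measurable and
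\begin{equation}\label{eq:binomial}
\Pbf^f(S_k=s\mid\Gc_{k-1})=\int_0^1b_{M_k,s}(u)f(u)\,\rmd u,\qquad b_{m,s}(u)=\binom ms u^s(1-u)^{m-s}.
\end{equation}

Finally, suppose that, given $\omega$, $M_k$ is geometric on $\{1,2,\dots\}$ with mean $w$. Then $M_{k+1}-1$ has conditional generating function $s\mapsto(1+w\rho_{n-k}(1-s))^{-1}$, so $M_{k+1}$ is geometric with mean $1+\rho_{n-k}w$. By induction, for all $k,m\ge1$,
\begin{equation}\label{eq:geometric}
\Pbf^f(M_k\ge m)=\Ebf^f\big[(1-1/W_k)^{m-1}\big].
\end{equation}

\section{Estimator construction}\label{sec:construction}

Fix an integer $r\ge1$. The estimator will adapt to all $\beta\le r$. We first approximate $f(x)$ by the integral of $f$ against a polynomial, and then estimate this integral without bias.

For an integer $D\ge1$, put $N=2D+1$ and
\[
F_D(t)=\frac{\sin(N\arcsin t)}{Nt},\qquad t\in[-1,1].
\]
This is a polynomial of degree $2D$. We apply the usual local polynomial correction to a power of it. With $\mathbf e(z)=(1,z,\dots,z^{r-1})^\top$ and $x\in[0,1]$, let
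\begin{align*}
\Gamma_{D,x}&=N\int_0^1\mathbf e(N(u-x))\,\mathbf e(N(u-x))^\top F_D(u-x)^{2r+2}\,\rmd u,\\
K_{D,x}(u)&=N\,\mathbf e(0)^\top\Gamma_{D,x}^{-1}\,\mathbf e(N(u-x))\,F_D(u-x)^{2r+2}.
\end{align*}
The kernel $K_{D,x}$ is a polynomial of degree at most $4D(r+1)+r-1\le8rD$.

A polynomial $p(u)=\sum_j\alpha_ju^j$ of degree at most $m$ has a unique expansion $p=\sum_{s=0}^mp^{[m]}(s)\,b_{m,s}$, with coefficients
\[
p^{[m]}(s)=\sum_j\alpha_j\binom sj\Big/\binom mj .
\]
By \eqref{eq:binomial}, $p^{[M_k]}(S_k)$ has conditional mean $\int pf$ whenever $M_k\ge\deg p$. Its variance can be very large when $M_k$ is small compared with $(\deg p)^2$. In the logarithmic regimes, sites of this kind carry the information, so they cannot be discarded. We weight them by means of
\[
\lambda_d(m)=\prod_{j=1}^d\frac{(m+1-j)_+}{m+1+j}\in[0,1],
\]
which vanishes for $m<d$. Define
\[
I_n(D)=\sum_{k=1}^n\lambda_{16rD}(M_k),\qquad Y_k^{D,x}=\lambda_{16rD}(M_k)\,K_{D,x}^{[M_k]}(S_k),
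\]
where $Y_k^{D,x}=0$ if $M_k<16rD$. Let $\Xc_n=\{0,1/n,\dots,1\}$. When $I_n(D)>0$, set
\begin{equation}\label{eq:estimator}
\fh_n^D(x)=\frac1{I_n(D)}\sum_{k=1}^nY_k^{D,x}\qquad(x\in\Xc_n),
\end{equation}
and extend this function to $[0,1]$ by $\fh_n^D(x)=\fh_n^D(\lfloor nx\rfloor/n)$. We also put $\fh_n^0=0$. The admissible values of $D$ form the random set
\[
\Dc_n=\{0\}\cup\{D\in\{1,\dots,n\}:I_n(D)\ge1\}.
\]

\section{Main results}\label{sec:main}

Throughout, $\beta\in(0,r]$ and $L>0$. The letters $c,C$ denote positive constants that depend only on $(\beta,L,r)$, while $c_f,C_f$ may also depend on $f$. Their values can change from line to line.

We begin with the estimators \eqref{eq:estimator}. Let $z=6\log n$ and $a_D=\max_{x\in\Xc_n}\ninf{K_{D,x}}$. Define the observable quantities $V_n(0)=0$ and
\[
V_n(D)=\frac{2}{I_n(D)}\max_{x\in\Xc_n}\Big\{\Big(z\sum_{k=1}^n(Y_k^{D,x})^2\Big)^{1/2}+a_Dz\Big\}\qquad(D\in\Dc_n\setminus\{0\}).
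\]

\begin{theorem}\label{thm:basic}
Let $f\in\Fc(\beta,L)$ and $n\ge2$. There is an event $\Omega_0$ with $\Pbf^f(\Omega_0)\ge1-6n^{-3}$ on which, for all $D\in\Dc_n$,
\[
\ninf{f-\fh_n^D}\le B(D)+V_n(D),\qquad B(D)=C\big((D+1)^{-\beta}+n^{-(\beta\wedge1)}\big),
\]
and, if $D\ge1$,
\[
V_n(D)\le C\bigg(\sqrt{\frac{D\log n}{I_n(D)}}+\frac{D\log n}{I_n(D)}\bigg).
\]
\end{theorem}

As in \cite{HLM}, the parameter is selected by a rule of Goldenshluger--Lepski type \cite{GL}. For $D\in\Dc_n$, let
\[
\Delta_n(D)=\max_{D'\in\Dc_n,\ D'\ge D}\Big(\ninf{\fh_n^D-\fh_n^{D'}}-V_n(D)-V_n(D')\Big)_+ .
\]
Let $\widehat D$ be the smallest minimizer of $\Delta_n+V_n$ on $\Dc_n$, and put $\fh_n=\fh_n^{\widehat D}$. This estimator depends only on the trajectory and on $r$. The following lemma is standard.

\begin{lemma}\label{lem:GL}
On $\Omega_0$, $\ninf{f-\fh_n}\le3B(D)+3V_n(D)$ for every $D\in\Dc_n$.
\end{lemma}
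\begin{proof}
Since $B$ is non-increasing, $\Delta_n(D)\le2B(D)$. Hence $\Delta_n(\widehat D)+V_n(\widehat D)\le2B(D)+V_n(D)$. If $\widehat D\ge D$, the error is at most $B(D)+V_n(\widehat D)$. If $\widehat D<D$, it is at most
\[
\ninf{\fh_n^{\widehat D}-\fh_n^D}+\ninf{\fh_n^D-f}\le\Delta_n(\widehat D)+V_n(\widehat D)+2V_n(D)+B(D).
\]
Both cases give the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $C=C(\beta,L,r)$ such that, for every $f\in\Fc(\beta,L)$ and every $n\ge2$,
\[
\Ebf^f\big[\ninf{f-\fh_n}\big]\le C\,\tau_n(f)^{-\beta}.
\]
\end{theorem}

Since the rate depends on $f$, we state its optimality locally. For large $n$, consider the shrinking neighbourhoods
\[
\Uc_n(f)=\Big\{g\in\Fc(\beta,L):\ |g-f|\le\frac{f}{\log\tau_n(f)}\ \text{ on }[0,1]\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $f\in\Fc(\beta,L')$ for some $L'<L$. For all sufficiently large $n$,
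\begin{align*}
c_f\,\tau_n(f)^{-\beta}&\le\inf_{\widetilde f}\sup_{g\in\Uc_n(f)}\Ebf^g\big[\ninf{g-\widetilde f}\big]\\
&\le\sup_{g\in\Uc_n(f)}\Ebf^g\big[\ninf{g-\fh_n}\big]\le C_f\,\tau_n(f)^{-\beta},
\end{align*}
where the infimum is over all estimators based on $(X_0,\dots,X_{T_n})$. The lower bound still holds if $g$ is required to satisfy $\gamma(g)=\gamma(f)$ and, when $f$ satisfies Condition K, to satisfy it with the same $\kappa$.
\end{theorem}

Knowing the regime, the exponent $\kappa$ and the smoothness in advance would therefore not improve the rate.

\section{Influence of the regime}\label{sec:regime}

We now evaluate $\tau_n(f)$. The three cases below exhaust $\Fc(\beta,L)$. We write $a_n\asymp b_n$ if $c_f\le a_n/b_n\le C_f$ for large $n$.

\begin{theorem}\label{thm:rates}
Let $f\in\Fc(\beta,L)$.
\begin{enumerate}[(i)]
\item If $\gamma(f)=0$, then $\tau_n(f)=(n/\log n)^{1/(2\beta+1)}$. More generally, for each $A>0$ and large $n$, the ratio of these two quantities is bounded below uniformly over the $f\in\Fc(\beta,L)$ with $\gamma(f)\le A/\log n$.
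\item If $\gamma(f)>0$ and $\nu((0,1/2))>0$, then $\kappa=\sup\{s>0:\Ebf^f[\rho_0^s]\le1\}$ belongs to $(0,\infty)$ and
\[
\tau_n(f)=n^{1/(2\beta+2\kappa+1)+o(1)}.
\]
Under Condition K, $\tau_n(f)\asymp(n/\log n)^{1/(2\beta+2\kappa+1)}$.
\item If $\nu((0,1/2))=0$, put $p_\ell=\Pbf^f(\rho_0>1-1/\ell)$ and $\ell_n=\min\{\ell\ge1:p_\ell^{\,\ell}\le1/n\}$, where $\ell$ ranges over the integers. Then
\[
\tau_n(f)\asymp\sqrt{\ell_n}\,\log n .
\]
\end{enumerate}
\end{theorem}

Condition K can fail in case (ii), because $s\mapsto\Ebf^f[\rho_0^s]$ may jump from a value below $1$ to $+\infty$. The exact order of the risk is then still given by \eqref{eq:tau}. In case (iii), the rate is decided by the mass of $\nu$ near $1/2$.

\begin{corollary}
Assume $\nu((0,1/2))=0$ and put $\upsilon(\varepsilon)=\nu((1/2,1/2+\varepsilon))$. Let $a>0$. The rate $\tau_n(f)^{-\beta}$ is of order
\begin{enumerate}[(i)]
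\item $(\log n)^{-\beta}$, if $\upsilon(\varepsilon)=0$ for some $\varepsilon>0$;
\item $(\log n)^{-\beta-\beta/(2+2a)}$, if $\log(1/\upsilon(\varepsilon))$ is of order $\varepsilon^{-a}$ as $\varepsilon\to0$;
\item $(\log\log n/\log^3n)^{\beta/2}$, if $\upsilon(\varepsilon)\ge\varepsilon^a$ for small $\varepsilon$.
\end{enumerate}
Moreover, for $L$ large enough, the minimax risk over the whole class $\Fc(\beta,L)$ is of order $(\log n)^{-\beta}$.
\end{corollary}
\begin{proof}
We have $p_\ell=\upsilon(1/(4\ell-2))$, and $\ell_n$ is the first $\ell$ with $\ell\log(1/p_\ell)\ge\log n$. Also $\upsilon(\varepsilon)\le\ninf f\,\varepsilon$. So $\ell_n$ is of order $1$, $(\log n)^{1/(1+a)}$ and $\log n/\log\log n$ in the three cases. For the last claim, the upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:taurange}. The lower bound is Theorem~\ref{thm:lower} at a smooth density supported in $[3/4,1]$.
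\end{proof}

Examples of (ii) and (iii) are the densities on $(1/2,1]$ proportional to $\exp(-(u-1/2)^{-a})$ and to $(u-1/2)^{\lceil\beta\rceil}$.

\section{Proof}\label{sec:proof}

We first record some bounds that are uniform over $\Fc(\beta,L)$. The Taylor polynomial of $f$ at $0$ of degree $\bar m$ is within $L$ of $f$, so its $L^1$ norm is at most $1+L$. Its coefficients are therefore bounded by $C$, and
\begin{equation}\label{eq:bounded}
\ninf f\le C,\qquad|f(x)-f(x')|\le C|x-x'|^{\beta\wedge1}.
\end{equation}
In particular, $\log\rho_0$ has a density bounded by $C$, and
\begin{equation}\label{eq:moments}
\Ebf^f\big[e^{|\log\rho_0|/2}\big]\le C,\qquad c\le\mathrm{Var}^f(\log\rho_0)\le C,\qquad\Pbf^f(\rho_0\ge c)\ge\tfrac12 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:basic}}

The first lemma controls the bias.

\begin{lemma}\label{lem:bias}
For $D\ge1$ and $x\in[0,1]$,
\[
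\ninf{K_{D,x}}\le CD,\qquad\|K_{D,x}\|_2^2\le CD,\qquad\Big|\int_0^1K_{D,x}f-f(x)\Big|\le CD^{-\beta}.
\]
\end{lemma}
\begin{proof}
We have $|F_D(t)|\le\min(1,1/(N|t|))$ on $[-1,1]$, and $F_D(t)\ge2/\pi$ for $|t|\le1/N$. Since $N\ge3$, one of the intervals $[x,x+1/N]$ and $[x-1/N,x]$ lies in $[0,1]$. So, as a quadratic form, $\Gamma_{D,x}$ dominates one of the two positive definite matrices $(2/\pi)^{2r+2}\int_0^1\mathbf e(\pm y)\mathbf e(\pm y)^\top\rmd y$. Hence $\|\Gamma_{D,x}^{-1}\|\le C$ and
\[
|K_{D,x}(u)|\le CN(1+N|u-x|)^{-r-3}.
\]
This gives the two norm bounds. By construction, $\int_0^1K_{D,x}(u)\,\mathbf e(N(u-x))^\top\rmd u=\mathbf e(0)^\top$. Thus $\int_0^1K_{D,x}\,p=p(x)$ for every polynomial $p$ of degree less than $r$. Subtracting from $f$ its Taylor polynomial at $x$, we bound the bias by $L\int_0^1|K_{D,x}(u)||u-x|^\beta\rmd u\le CD^{-\beta}$.
\end{proof}

The random part is controlled through the Bernstein--Durrmeyer operator
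\[
\Bop_mg=(m+1)\sum_{s=0}^m\Big(\int_0^1b_{m,s}\,g\Big)b_{m,s},
\]
which is self-adjoint on $L^2([0,1])$. By \cite[Theorem III.3]{Der}, the Legendre polynomial of degree $d$ on $[0,1]$ is an eigenfunction of $\Bop_m$ with eigenvalue $\lambda_d(m)$. For $j>d$, one checks that $\lambda_d(j-1)/\lambda_d(j)=1-d(d+1)/(j(j+1))$. Since $\lambda_d(j)\to1$ as $j\to\infty$,
\begin{equation}\label{eq:product}
\lambda_d(m)=\prod_{j>m}\Big(1-\frac{d(d+1)}{j(j+1)}\Big)\qquad(m\ge d).
\end{equation}
The number $\lambda_d(m)$ is non-decreasing in $m$ and non-increasing in $d$. Using $1-y\le e^{-y}$, and $1-y\ge e^{-2y}$ on $[0,1/2]$, we get for $d\ge1$
\begin{equation}\label{eq:lambda}
\lambda_d(m)\le e^{-d^2/(m+1)}\quad(m\ge0),\qquad\lambda_d(m)\ge e^{-4d^2/m}\quad(m\ge2d).
\end{equation}

The $L^2$ bound in the next lemma is the one underlying \cite{LK}. For the uniform bound we use the classical link between $\Bop_m$ and the Legendre operator; see \cite{BX}. Related bounds on Bernstein coefficients appear in \cite{VKVK}.

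\begin{lemma}\label{lem:inverse}
If $p$ is a polynomial of degree at most $d$, with $d\ge1$, and $m\ge2d$, then
\[
\max_s|p^{[m]}(s)|\le\frac{\ninf p}{\lambda_{2d}(m)},\qquad\frac1{m+1}\sum_{s=0}^mp^{[m]}(s)^2\le\frac{\|p\|_2^2}{\lambda_{2d}(m)}.
\]
\end{lemma}
\begin{proof}
The operator $\Bop_m$ is invertible on the space $\mathcal P_d$ of polynomials of degree at most $d$. Let $\tilde p=\Bop_m^{-1}p$. By uniqueness of the expansion, $p^{[m]}(s)=(m+1)\int b_{m,s}\tilde p$. Hence
\[
\frac1{m+1}\sum_sp^{[m]}(s)^2=\langle\tilde p,\Bop_m\tilde p\rangle=\langle\Bop_m^{-1}p,p\rangle\le\frac{\|p\|_2^2}{\lambda_d(m)},
\]
which gives the second bound. Since $(m+1)b_{m,s}$ is a probability density, we also have $|p^{[m]}(s)|\le\ninf{\tilde p}$.

Let $\Lop p=-(u(1-u)p')'$. The Legendre polynomial of degree $i$ is an eigenfunction of $\Lop$ with eigenvalue $i(i+1)$. By \eqref{eq:product}, on $\mathcal P_d$,
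\[
\Bop_m^{-1}=\prod_{j>m}\Big(\mathrm{Id}-\frac{\Lop}{j(j+1)}\Big)^{-1}.
\]
Write $u=(1-\cos\theta)/2$ and $P(\theta)=p(u)$. Then $-\Lop p(u)=P''(\theta)+\frac12p'(u)\cos\theta$. Bernstein's inequality gives $\ninf{P''}\le d^2\ninf p$, and Markov's inequality gives $\ninf{p'}\le2d^2\ninf p$. So the norm of $\Lop$ on $(\mathcal P_d,\ninf\cdot)$ is at most $2d^2\le2d(2d+1)$. Expanding each factor in a Neumann series, we obtain
\[
\ninf{\tilde p}\le\ninf p\prod_{j>m}\Big(1-\frac{2d(2d+1)}{j(j+1)}\Big)^{-1}=\frac{\ninf p}{\lambda_{2d}(m)}.\qedhere
\]
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem~\ref{thm:basic}.}
Fix $D\in\{1,\dots,n\}$ and $x\in\Xc_n$. Write $Y_k=Y_k^{D,x}$, $Q=\sum_kY_k^2$ and $f^D(x)=\int K_{D,x}f$. Apply Lemma~\ref{lem:inverse} with $d=8rD$. Since the probabilities \eqref{eq:binomial} are at most $\ninf f/(M_k+1)$, Lemma~\ref{lem:bias} gives $|Y_k|\le a_D\le CD$ and
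\[
\Ebf^f[Y_k\mid\Gc_{k-1}]=\lambda_{16rD}(M_k)f^D(x),\qquad\Ebf^f[Y_k^2\mid\Gc_{k-1}]\le CD\,\lambda_{16rD}(M_k).
\]
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. So, for $|\theta|\le1/(2a_D)$,
\[
\exp\Big(\theta\sum_{k\le l}\big(Y_k-\Ebf^f[Y_k\mid\Gc_{k-1}]\big)-\theta^2\sum_{k\le l}Y_k^2\Big)
\]
is a supermartingale in $l$. Outside an event of probability $2ne^{-z}$, it follows that
\[
\Big|\sum_kY_k-I_n(D)f^D(x)\Big|\le\frac{Q}{2ja_D}+2ja_Dz\qquad\text{for all }j\in\{1,\dots,n\}.
\]
As $Q\le na_D^2$, the value $j=1\vee\lceil\sqrt{Q/z}/(2a_D)\rceil$ is allowed. It bounds the right-hand side by $2\sqrt{zQ}+2a_Dz$.

In the same way, apply $e^y\le1+2y$, valid on $[0,1]$, to $Y_k^2/a_D^2$. Outside an event of probability $e^{-z}$,
\[
Q\le2\sum_k\Ebf^f[Y_k^2\mid\Gc_{k-1}]+a_D^2z\le C\big(DI_n(D)+D^2z\big).
\]
Let $\Omega_0$ be the event that these bounds hold for all $D$ and $x$. Its complement has probability at most $n(n+1)(2n+1)n^{-6}\le6n^{-3}$. On $\Omega_0$, for $D\in\Dc_n\setminus\{0\}$, we have $|\fh_n^D-f^D|\le V_n(D)$ on $\Xc_n$, and $V_n(D)$ obeys the stated bound. Lemma~\ref{lem:bias} and \eqref{eq:bounded} bound the bias, the discretization error, and the error for $D=0$ by $B(D)$.\qed

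\subsection{Proof of Theorem~\ref{thm:upper}}

We need a lower bound on $I_n(D)$ that is uniform in $f$. We obtain it by comparing $(M_k)$ with a finitely dependent sequence. The next lemma shows how long a memory must be kept.

\begin{lemma}\label{lem:truncation}
Let $f\in\Fc(\beta,L)$.
\begin{enumerate}[(i)]
\item If $\gamma(f)\ge\eta$ with $\eta\in(0,1]$, then for all $\ell\ge1$ and $t\ge0$,
\[
\Ebf^f\big[e^{-t/\sqrt{W_\ell}}\big]\ge\Lambda_f(2t)-C\eta^{-2}e^{-c\eta^2\ell}.
\]
\item For $A>0$ there are $j_A$ and $c_A>0$, depending only on $(A,\beta,L)$, such that $\Pbf^f(W_{j+1}\ge e^{\sqrt j})\ge c_A$ whenever $j\ge j_A$ and $\gamma(f)\le A/\sqrt j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:moments}, there is $C_0\ge2$ such that $\Ebf^f[\rho_0^s]\le1-s\eta+C_0s^2$ for $0\le s\le1/4$. Take $s=\eta/(2C_0)$. By Markov's inequality and the subadditivity of $y\mapsto y^s$,
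\[
\Pbf^f(W-W_\ell>1)\le\sum_{j\ge\ell}\Big(1-\frac{\eta^2}{4C_0}\Big)^j\le C\eta^{-2}e^{-c\eta^2\ell}.
\]
Outside this event $W\le2W_\ell$, so $e^{-t/\sqrt{W_\ell}}\ge e^{-2t/\sqrt W}$.

(ii) We have $\log W_{j+1}\ge\sum_{i=1}^j\log\rho_i$, and this sum has mean at least $-A\sqrt j$. The Berry--Esseen theorem and \eqref{eq:moments} give the claim.
\end{proof}

\begin{lemma}\label{lem:information}
Let $f\in\Fc(\beta,L)$, $n\ge C$ and $\tau=\tau_n(f)$. There is a deterministic integer $D_*\ge1$ with $c\tau\le D_*\le\tau$ such that
\[
\Pbf^f\big(I_n(D_*)\le c\,\tau^{2\beta+1}\log n\big)\le\exp(-c\,\tau^{2\beta}).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the mean weight.} Let $M$ be geometric on $\{1,2,\dots\}$ with mean $w\ge1+c$, where $c$ is the constant in the last part of \eqref{eq:moments}. Then $1-1/w\ge e^{-1/(w-1)}\ge e^{-C/w}$. With $m=\lceil2d\sqrt w\rceil$, \eqref{eq:lambda} gives
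\[
\Ebf[\lambda_d(M)]\ge\lambda_d(m)(1-1/w)^{m-1}\ge e^{-C_1d/\sqrt w}
\]
for a constant $C_1\ge1$. Both $e^{-C_1d/\sqrt w}$ and $\mathbf 1_{\{w\ge1+c\}}$ are non-decreasing in $w$, hence positively correlated under any law. By \eqref{eq:geometric} and \eqref{eq:moments}, for $\ell\ge2$,
\begin{equation}\label{eq:meanweight}
\Ebf^f[\lambda_d(M_\ell)]\ge\tfrac12\Ebf^f\big[e^{-C_1d/\sqrt{W_\ell}}\big].
\end{equation}

\emph{Step 2: the length of the memory.} Put $D_*=\lfloor\tau/(32rC_1)\rfloor$, $d=16rD_*$ and $\ell=\lceil C_2\tau\log n\rceil$, where $C_2$ is a large constant. By \eqref{eq:taurange}, for $n\ge C$ we have $D_*\ge1\vee c\tau$ and $\lceil\tau\rceil<\ell\le n/4$. We claim that
\begin{equation}\label{eq:mu}
\mu:=\Ebf^f[\lambda_d(M_\ell)]\ge\tfrac12\Ebf^f\big[e^{-\tau/(2\sqrt{W_\ell})}\big]\ge c\,\Lambda_f(\tau).
\end{equation}
The first inequality follows from \eqref{eq:meanweight}. If $\gamma(f)\ge\tau^{-1/2}$, apply Lemma~\ref{lem:truncation}(i) with $\eta=\tau^{-1/2}$. For $C_2$ large, the error term is at most $n^{-2}\le\Lambda_f(\tau)/2$, which gives \eqref{eq:mu}. If $\gamma(f)<\tau^{-1/2}$, Lemma~\ref{lem:truncation}(ii) with $j=\lceil\tau\rceil$ and $A=2$ gives $\Pbf^f(W_\ell\ge\tau^2)\ge c$. The middle term of \eqref{eq:mu} is then at least $c\ge c\Lambda_f(\tau)$.

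\emph{Step 3: concentration.} For $k\ge\ell$, let $M_k'=\Phi_{k-1}\circ\dots\circ\Phi_{k-\ell+1}(1)$. The maps are non-decreasing, so $M_k'\le M_k$. Each $M_k'$ has the law of $M_\ell$, and the $M_k'$ with $k$ in a given class modulo $\ell$ are independent. Let $q=\lfloor n/\ell\rfloor-1$ and
\[
I'=\sum_{k=\ell}^{(q+1)\ell-1}\lambda_d(M_k')\le I_n(D_*).
\]
This sum splits into $\ell$ classes of $q$ independent terms. A variable $\chi\in[0,1]$ with mean $\mu$ satisfies $\Ebf[e^{-\chi}]\le e^{-\mu/2}$. By convexity of the exponential, $\Ebf^f[e^{-I'/\ell}]\le e^{-q\mu/2}$, and therefore
\[
\Pbf^f(I'\le q\ell\mu/4)\le e^{-q\mu/4}.
\]
Finally $q\ell\ge n/2$. By \eqref{eq:mu} and \eqref{eq:tau}, $q\ell\mu\ge c\,\tau^{2\beta+1}\log n$ and $q\mu\ge c\,\tau^{2\beta}$.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem~\ref{thm:upper}.}
For $D\in\Dc_n\setminus\{0\}$ we have $\ninf{\fh_n^D}\le na_D\le Cn^2$, so the error never exceeds $Cn^2$. As $\tau=\tau_n(f)\le Cn^{1/(2\beta+1)}$, we may assume $n\ge C$. The same bound on $\tau$ gives $n^{-(\beta\wedge1)}\le C\tau^{-\beta}$.

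On $\Omega_0\cap\{I_n(D_*)>c\,\tau^{2\beta+1}\log n\}$, we have $D_*\in\Dc_n$. Theorem~\ref{thm:basic} and Lemma~\ref{lem:GL} then bound the error by $C\tau^{-\beta}$. On the rest of $\Omega_0$, Lemma~\ref{lem:GL} with $D=0$ bounds it by $C$. Hence
\[
\Ebf^f\big[\ninf{f-\fh_n}\big]\le C\tau^{-\beta}+Ce^{-c\tau^{2\beta}}+Cn^{-1}\le C\tau^{-\beta}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}

(i) If $\gamma(f)=0$, the random walk $\sum_{i\le j}\log\rho_i$ oscillates. So $W=\infty$ almost surely and $\Lambda_f=1$. If $\gamma(f)\le A/\log n$, Lemma~\ref{lem:truncation}(ii) with $j=\lceil4\log^2n\rceil$ gives $\Pbf^f(W\ge n^2)\ge c_{3A}$ for large $n$. Then $\Lambda_f(t)\ge c_{3A}/e$ for $t\le n$, and \eqref{eq:compare} applies with $t=(n/\log n)^{1/(2\beta+1)}$.

(ii) We have $\kappa>0$ because $\gamma(f)>0$, and $\kappa<\infty$ because $\Pbf^f(\rho_0>1)>0$. Moreover,
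\begin{equation}\label{eq:tail}
e^{-1}\Pbf^f(W\ge t^2)\le\Lambda_f(t)=\int_0^\infty e^{-y}\,\Pbf^f(W\ge t^2/y^2)\,\rmd y .
\end{equation}
Under Condition K, the two definitions of $\kappa$ agree by strict convexity. Kesten's theorem and \eqref{eq:tail} show that $\Lambda_f(t)$ is of order $t^{-2\kappa}$, and the claim follows from \eqref{eq:tau}.

In general, if $0<s<\kappa$, then $\Ebf^f[\rho_0^s]<1$ by strict convexity. So $\Ebf^f[W^s]<\infty$, by subadditivity when $s\le1$ and by Minkowski's inequality when $s>1$. If $s>\kappa$, then $\Ebf^f[(\rho_0\wedge b)^s]>1$ for some $b$. The variables $\rho_j\wedge b$ then satisfy Condition K with an exponent smaller than $s$. Their series is at most $W$, so Kesten's theorem gives $\Pbf^f(W\ge w)\ge w^{-s}$ for large $w$. By \eqref{eq:tail}, $\Lambda_f(t)=t^{-2\kappa+o(1)}$, which proves (ii).

(iii) We prove a stronger statement, which is also needed for Theorem~\ref{thm:lower}. Since $p_\ell\to0$, there is $\ell_0$ with $p_{\ell_0}\le1/16$. Note that $\ell_n\le\ell_0\vee\lceil\log n\rceil$.

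\begin{lemma}\label{lem:thin}
Assume $\nu((0,1/2))=0$ and put $t_n=\sqrt{6(\ell_0\vee\ell_n)}\,\log n$. For large $n$, every density $g$ with $f/2\le g\le2f$ satisfies
\[
n\Lambda_g(t_n)\le2,\qquad c_f\,t_n\le\tau_n(g)\le t_n .
\]
\end{lemma}
\begin{proof}
We use two tail bounds of the kind introduced by Goldie and Gr\"ubel \cite{GG}; see also \cite{HW}. Let $\ell\ge\ell_0$ and $p=\Pbf^g(\rho_0>1-1/\ell)$, so that $p_\ell/2\le p\le2p_\ell\le1/8$. We claim that
\begin{equation}\label{eq:thin}
\Pbf^g(W\ge\ell/2)\ge p^\ell\ge p_\ell^{2\ell},\qquad\Pbf^g(W\ge3\ell)\le(2p)^\ell\le p_\ell^{\ell/2}.
\end{equation}
In each chain, the last inequality follows from $p_\ell\le1/16$. If $\rho_1,\dots,\rho_\ell$ all exceed $1-1/\ell$, then $W\ge\ell(1-e^{-1})$. This proves the first bound.

For the second, we may assume $p>0$, since otherwise $W\le\ell$. Let $G_0,G_1,\dots$ be the gaps between $0$ and the successive indices $i\ge1$ with $\rho_i\le1-1/\ell$. They are independent, with $\Pbf^g(G_j=k)=(1-p)p^{k-1}$. As $\rho_i\le1$ for all $i$, we have $W\le\sum_{j\ge0}(1-1/\ell)^jG_j$. With $e^\theta=1/(2p)$, we have $\Ebf^g[e^{\theta G_j}]\le2e^\theta\le e^{2\theta}$. Jensen's inequality and independence give $\Ebf^g[e^{\theta W}]\le e^{2\theta\ell}$. Markov's inequality completes the proof of \eqref{eq:thin}.

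Take $\ell=2(\ell_0\vee\ell_n)$. Then $\Pbf^g(W\ge3\ell)\le p_{\ell_n}^{\ell_n}\le1/n$, so
\[
\Lambda_g(t_n)\le1/n+e^{-t_n/\sqrt{3\ell}}=2/n .
\]
Hence $\tau_n(g)\le t_n$ for large $n$.

If $\ell_n<8\ell_0$, the lower bound on $\tau_n(g)$ follows from \eqref{eq:taurange}. Otherwise take $\ell=\lfloor(\ell_n-1)/4\rfloor\ge\ell_n/8\ge\ell_0$. By the minimality of $\ell_n$,
\[
\Pbf^g(W\ge\ell/2)\ge p_\ell^{2\ell}\ge p_{\ell_n-1}^{(\ell_n-1)/2}\ge n^{-1/2}.
\]
At $t=\frac14\sqrt{\ell/2}\,\log n$ this gives $n\Lambda_g(t)\ge n^{1/4}$. Since $t=O(\log^{3/2}n)$, this exceeds $t^{2\beta+1}\log n$ for large $n$. So $\tau_n(g)\ge t\ge c_f\,t_n$.
\end{proof}

Part (iii) is the case $g=f$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Changing the density also changes the number of visits to each site. We first check that the resolution is stable on $\Uc_n(f)$.

\begin{lemma}\label{lem:stability}
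For large $n$ there is $t_n\in[\tau_n(f),C_f\tau_n(f)]$ such that every $g\in\Uc_n(f)$ satisfies
\[
\tau_n(g)\ge c_f\,\tau_n(f),\qquad n\Lambda_g(t_n)\le C_f\,t_n^{2\beta+1}\log t_n .
\]
\end{lemma}
\begin{proof}
In case (iii) of Theorem~\ref{thm:rates}, this follows from Lemma~\ref{lem:thin}. In the other two cases, $\log\tau_n(f)\ge c_f\log n$. Hence
\[
|g-f|\le C_ff/\log n,\qquad|\gamma(g)-\gamma(f)|\le C_f/\log n .
\]
It is enough to show that $c_f\le\tau_n(g)/\tau_n(f)\le C_f$. Indeed, we can then choose $t_n\ge\sup_{g}\tau_n(g)$, so that $n\Lambda_g(t_n)\le t_n^{2\beta+1}\log n$, and $\log n\le C_f\log t_n$.

If $\gamma(f)=0$, the comparison follows from Theorem~\ref{thm:rates}(i) and \eqref{eq:taurange}. If $\gamma(f)>0$, then $\gamma(g)\ge\gamma(f)/2$ for large $n$. Choose $\ell=\lceil C_f\log n\rceil$ so that the error term in Lemma~\ref{lem:truncation}(i) is at most $n^{-2}$ for both $f$ and $g$. The densities of $(\omega_1,\dots,\omega_\ell)$ under $f$ and under $g$ are within a factor $C_f$ of each other. Therefore
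\[
\Lambda_g(t)\ge\Ebf^g\big[e^{-t/\sqrt{W_\ell}}\big]\ge c_f\,\Ebf^f\big[e^{-t/\sqrt{W_\ell}}\big]\ge c_f\big(\Lambda_f(2t)-n^{-2}\big).
\]
Take $t=\tau_n(f)/2$. By \eqref{eq:taurange} and \eqref{eq:compare}, $\tau_n(g)\ge c_f\tau_n(f)$. The same argument applies with $f$ and $g$ exchanged.
\end{proof}

With Theorem~\ref{thm:upper}, this proves the upper bound in Theorem~\ref{thm:lower}. The lower bound must also account for what the walk sees on the negative half-line.

\begin{lemma}\label{lem:left}
There is an integer $A=A(\beta,L)$ such that $\Pbf^g(T_{-An}<T_n)\le1/4$ for all $g\in\Fc(\beta,L)$ and all $n\ge C$.
\end{lemma}
\begin{proof}
Define the potential by $U(0)=0$ and $U(y)-U(y-1)=\log\rho_y$, and let $\bar U(y)=U(y)+\gamma(g)y$ be its centred version. By the gambler's ruin formula and $\gamma(g)\ge0$,
\begin{align*}
\Pbf^g(T_{-An}<T_n\mid\omega)&=\frac{\sum_{y=0}^{n-1}e^{U(y)}}{\sum_{y=-An}^{n-1}e^{U(y)}}\\
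&\le n\exp\Big(\max_{0\le y<n}\bar U(y)-\max_{0\le y\le An}\bar U(-y)\Big).
\end{align*}
Take integers $b\ge2$ and $k\ge1$, and put $A=b^k$ and $y_i=b^in$. The increments $\bar U(-y_i)-\bar U(-y_{i-1})$, $1\le i\le k$, are independent. By the Berry--Esseen theorem and \eqref{eq:moments}, the $i$-th one exceeds $\sqrt{y_i}$ with probability at least $c$, where $c$ does not depend on $b$ or $k$. By the inequalities of Chebyshev and Kolmogorov, each of the events
\[
\{|\bar U(-y_{i-1})|>\sqrt{y_i}/2\},\qquad\Big\{\max_{0\le y<n}\bar U(y)>\sqrt{bn}/4\Big\}
\]
has probability at most $C/b$. Hence
\[
\Pbf^g(T_{-An}<T_n)\le(1-c)^k+C(k+1)/b+ne^{-\sqrt{bn}/4}.
\]
Choose $k$ large, then $b$, then $n$.
\end{proof}

Let $\mathbf w_k$ be the word formed by the stack at $n-k$ up to and including its $M_k$-th one. Let $\mathsf P_g$ be the law of $\mathbf w=(\mathbf w_1,\dots,\mathbf w_{(A+1)n})$ under $\Pbf^g$. By \eqref{eq:RM}, on the event $\{T_n<T_{-An}\}$ the walk uses only letters of these words before time $T_n$. So there is a fixed function of $\mathbf w$ that coincides with the observed trajectory on this event.

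Since $f$ is a continuous density, there are $x_0$ and $h,c_0>0$ such that the intervals $J_i=[x_0-ih,x_0+ih]$, $i=1,2,3$, lie in $(0,1)$ and $f\ge c_0$ on $J_3$. The next lemma shows that the function $\Lambda$ also bounds the information from above.

\begin{lemma}\label{lem:KL}
There is $c_1\in(0,1]$, depending only on $f$, with the following property. Let $D\ge C_f$ be an integer. Let $g=f+\psi$ be a density, where $\psi$ is bounded, supported in $J_1$ and orthogonal to all polynomials of degree at most $D$. Then
\[
\mathrm{KL}(\mathsf P_g,\mathsf P_f)\le C_f\,n\,\|\psi\|_2^2\,\Lambda_g(c_1D).
\]
\end{lemma}
\begin{proof}
Let $\mathsf Q_g^m$ be the law under $\Pbf^g$ of a stack stopped at its $m$-th one. By the chain rule, and since the Kullback--Leibler divergence is at most the $\chi^2$ divergence,
\begin{equation}\label{eq:chain}
\mathrm{KL}(\mathsf P_g,\mathsf P_f)\le\sum_{k=1}^{(A+1)n}\Ebf^g\big[\chi^2(\mathsf Q_g^{M_k},\mathsf Q_f^{M_k})\big].
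\end{equation}

Fix $m$, put $H=\lceil(m+D)/h\rceil$, and let $S$ be the number of ones among the first $H$ letters of a stack. If $S/H\in J_2$, then $S>hH\ge m$, so these letters determine the stopped word. Partition the stacks according to their first $H$ letters on $\{S/H\in J_2\}$, and according to the stopped word on the complement. This partition refines the one given by the stopped word. Writing $\pi_u$ for the law of an i.i.d.\ Bernoulli($u$) sequence, we get
\[
\chi^2(\mathsf Q_g^m,\mathsf Q_f^m)\le\sum_{\text{cells }E}\frac{\big(\int\pi_u(E)\psi(u)\,\rmd u\big)^2}{\int\pi_u(E)f(u)\,\rmd u}.
\]
By the inequalities of Cauchy--Schwarz and Hoeffding, the cells in $\{S/H\notin J_2\}$ contribute at most
\[
\int_{J_1}\frac{\psi(u)^2}{f(u)}\,\pi_u(S/H\notin J_2)\,\rmd u\le\frac2{c_0}e^{-2h^2H}\|\psi\|_2^2 .
\]
The probability density $(H+1)b_{H,s}$ has mean within $1/H$ of $s/H$ and variance at most $1/(4H)$. If $s/H\in J_2$ and $D\ge C_f$, it gives mass at least $1/2$ to $J_3$, so $\int b_{H,s}f\ge c_0/(2(H+1))$. The other cells therefore contribute
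\[
\sum_{s:\,s/H\in J_2}\frac{(\int b_{H,s}\psi)^2}{\int b_{H,s}f}\le\frac2{c_0}\langle\psi,\Bop_H\psi\rangle\le\frac2{c_0}\lambda_D(H)\|\psi\|_2^2 .
\]
The last step uses the orthogonality assumption on $\psi$. Now $H\ge D\ge D^2/(m+D)$ and $H+1\le C_f(m+D)$. By \eqref{eq:lambda}, for some $c_1\in(0,1]$,
\begin{equation}\label{eq:chi}
\chi^2(\mathsf Q_g^m,\mathsf Q_f^m)\le C_f\|\psi\|_2^2\exp\Big(-\frac{2c_1D^2}{m+D}\Big).
\end{equation}

If $M$ is geometric on $\{1,2,\dots\}$ with mean $w\ge1$, then $\Pbf(M>D\sqrt w)\le e^{1-D/\sqrt w}$. On the complementary event $M+D\le2D\sqrt w$. Thus
\[
\Ebf\Big[\exp\Big(-\frac{2c_1D^2}{M+D}\Big)\Big]\le4e^{-c_1D/\sqrt w}.
\]
By \eqref{eq:geometric}, \eqref{eq:chi} and $W_k\le W$, each term of \eqref{eq:chain} is at most $C_f\|\psi\|_2^2\Lambda_g(c_1D)$.
\end{proof}

It remains to construct many well separated perturbations of this kind.

\begin{lemma}\label{lem:perturbations}
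Let $D\ge C_f$ be an integer and $\bar v=\lfloor\sqrt D/3\rfloor$. Let $\phi_1,\phi_2$ be continuous functions on $J_1$. There are functions $\psi_1,\dots,\psi_{\bar v}$ of class $C^{\lceil\beta\rceil}$ on $[0,1]$, supported in $J_1$, orthogonal to $\phi_1$, to $\phi_2$ and to all polynomials of degree at most $D$, such that
\[
\ninf{\psi_v^{(j)}}\le C_fD^j\ \ (0\le j\le\lceil\beta\rceil),\qquad\|\psi_v\|_2^2\le\frac{C_f}D,\qquad\ninf{\psi_v-\psi_{v'}}\ge c\ \ (v\ne v').
\]
The constants do not depend on $\phi_1,\phi_2$.
\end{lemma}
\begin{proof}
Let $q=\lceil\beta\rceil+1$. For $1\le i\le3\bar v$, put $\theta_i=\pi/3+i/\sqrt D\in[\pi/3,2\pi/3]$ and, for $\theta\in[0,\pi]$,
\[
\zeta_i(\theta)=\frac2D\sum_{k=2D+1}^{3D}\cos(k\theta)\cos(k\theta_i),\qquad\varphi_i(x_0+h\cos\theta)=(\sin\theta)^{2q-1}\zeta_i(\theta).
\]
Set $\varphi_i=0$ outside $J_1$. Then $\|\varphi_i\|_2^2\le h\int_0^\pi\zeta_i^2\le2\pi h/D$. If $p$ has degree at most $D$ and $D\ge2q$, then $(\sin\theta)^{2q}p(x_0+h\cos\theta)$ is a cosine polynomial of degree at most $2D$. Hence
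\[
\int_0^1\varphi_i\,p=h\int_0^\pi(\sin\theta)^{2q}\,p(x_0+h\cos\theta)\,\zeta_i(\theta)\,\rmd\theta=0 .
\]

We have $\ninf{\zeta_i^{(l)}}\le2(3D)^l$ and $\frac{\rmd}{\rmd u}=-\frac1{h\sin\theta}\frac{\rmd}{\rmd\theta}$. By induction, in the interior of $J_1$,
\[
\varphi_i^{(j)}(x_0+h\cos\theta)=h^{-j}(\sin\theta)^{2q-1-2j}\sum_{l=0}^jP_{j,l}(\theta)\zeta_i^{(l)}(\theta),
\]
where the trigonometric polynomials $P_{j,l}$ depend only on $j,l,q$. For $j\le\lceil\beta\rceil$ the power of $\sin\theta$ is positive. These derivatives therefore vanish at the endpoints of $J_1$ and are bounded by $C_fD^j$.

A sum of $\cos(k\alpha)$ over consecutive integers $k$ is at most $1/|\sin(\alpha/2)|$ in absolute value. Using this with $\alpha=\theta_i+\theta_{i'}$ and, for $i\ne i'$, with $\alpha=\theta_i-\theta_{i'}$, we get uniformly
\[
\zeta_i(\theta_{i'})=\mathbf 1_{\{i=i'\}}+O(D^{-1/2}).
\]

Two homogeneous linear equations in three unknowns have a non-zero solution. So we can choose $\psi_v=\sum_{i=3v-2}^{3v}\alpha_i\varphi_i$ orthogonal to $\phi_1$ and $\phi_2$, with the largest of its three coefficients equal to $1$ in absolute value. Let $i$ be the index of that coefficient. At the point $x_0+h\cos\theta_i$, for every $v'\ne v$,
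\[
|\psi_v-\psi_{v'}|\ge(\sqrt3/2)^{2q-1}\big(1-O(D^{-1/2})\big)\ge c .
\]
The other properties follow from those of the $\varphi_i$.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem~\ref{thm:lower}.}
Take $D=\lceil t_n/c_1\rceil$, with $t_n$ from Lemma~\ref{lem:stability} and $c_1$ from Lemma~\ref{lem:KL}. Then $D\asymp\tau_n(f)\to\infty$. Apply Lemma~\ref{lem:perturbations} with $\phi_1(u)=\log((1-u)/u)$. Take $\phi_2(u)=((1-u)/u)^\kappa$ if $f$ satisfies Condition K, and $\phi_2=0$ otherwise. For a small fixed $\varepsilon>0$, put
\[
g_v=f+\varepsilon D^{-\beta}\psi_v,\qquad1\le v\le\bar v .
\]

Each $g_v$ has integral one and $\gamma(g_v)=\gamma(f)$. For large $n$, $|g_v-f|\le C_fD^{-\beta}f\le f/\log\tau_n(f)$. Moreover,
\[
|\psi_v^{(\bar m)}(x)-\psi_v^{(\bar m)}(x')|\le C_fD^{\bar m}\min(1,D|x-x'|)\le C_fD^\beta|x-x'|^{\beta-\bar m}.
\]
So $g_v\in\Uc_n(f)$ once $C_f\varepsilon\le L-L'$. If $f$ satisfies Condition K, so does $g_v$, with the same $\kappa$.

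By Lemmas~\ref{lem:KL}, \ref{lem:perturbations} and~\ref{lem:stability},
\[
\mathrm{KL}(\mathsf P_{g_v},\mathsf P_f)\le C_f\,\varepsilon^2D^{-2\beta-1}\,n\Lambda_{g_v}(t_n)\le C_f\,\varepsilon^2\log D .
\]
By Fano's inequality (see \cite[Chapter 2]{Tsy}), any test $\widehat v$ based on $\mathbf w$ satisfies
\[
\max_v\mathsf P_{g_v}(\widehat v\ne v)\ge1-\frac{\max_v\mathrm{KL}(\mathsf P_{g_v},\mathsf P_f)+\log2}{\log\bar v}.
\]
The right-hand side is at least $3/4$ for $\varepsilon$ small and $n$ large.

Let $\widetilde f$ be any estimator. Apply it to the trajectory reconstructed from $\mathbf w$, and let $\widehat v$ be the index of the closest $g_v$ in supremum norm. By Lemma~\ref{lem:left}, there is $v$ such that, with $\Pbf^{g_v}$-probability at least $1/2$, the reconstruction is exact and $\widehat v\ne v$. On that event $\ninf{\widetilde f-g_v}\ge c\,\varepsilon D^{-\beta}/2$. Hence
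\[
\max_v\Ebf^{g_v}\big[\ninf{g_v-\widetilde f}\big]\ge c\,\varepsilon D^{-\beta}/4\ge c_f\,\tau_n(f)^{-\beta},
\]
which is the lower bound.\qed

\end{document}
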